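\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplectd}{Example 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sN}{\mathsf N}
\newcommand{\sX}{\mathsf X}
\newcommand{\sD}{\mathsf D}
\newcommand{\sO}{\mathsf O}

\title{\bfseries Soft Evidence from the Outside}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated coarse reports of a Bayesian agent can leave an observer with
nothing but the answers that the agent rules out. We show that soft evidence
can also be recovered if the agent correctly predicts its own reports, and we
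determine how many orders of self-prediction this takes. The question is
binary, and the agent's reasoning contains a hidden test whose distribution
depends only on the answer. The observer need not know the test, the prior,
or the state space. If the test is right with odds $R:1$, the worst-case
error left by the distribution of $k$th-order reports is $R^{-k}$, within a
factor of two for every $R>1$ and $k$. If the test is a rare flag, with
frequency $\delta$ under one answer and $\delta/R$ under the other, the
worst-case error exponent per order is
$(1+o(1))\log R\cdot\log\log(1/\delta)/\log(1/\delta)$ as $\delta\to0$ with
$R$ fixed. Evidence that takes $1/\delta$ samples to encounter thus takes
fewer than logarithmically many orders to interpret. Up to a sampling error,
both exponents are approached by finitely many copies of the agent that keep
their signals and exchange rounded beliefs. None of the bounds depends on the
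prior or on the number of states.
\end{abstract}

\section{Introduction}

The reasoning of a language model may contain reliable evidence that its
answers do not display. Some feature of a reasoning trace may be more common
when a claim is true than when it is false, in all circumstances, while the
model's stated belief is dominated by considerations that happen to mislead
in the case at hand. Sampling many answers and voting \citep{Wang2023} does
not correct an error that all samples share. Reading the traces helps only
someone who knows which feature to count.

\citet{SmolinWilder2026} give this difficulty a sharp form. They model
reasoning as an unobserved statistical experiment about a very large state,
followed by an honest Bayesian report about a coarse question. When each
answer covers at least two states and the reports are not all equal, the
correct aggregate of the reports can be any belief on the answers that no
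report excludes. Hard evidence therefore reaches the observer, and soft
evidence, however strong, need not. They propose eliciting more about the
internal experiment as a direction for research.

We ask how much more must be elicited. The observer asks the agent for its
belief about the answer, then for its belief about the answer together with
the distribution of its own reports, and so on. These questions mention no
state and no feature of the reasoning. We assume that the reasoning contains
a \emph{hidden test}: a statistic of the signal whose distribution depends on
the state only through the answer. The rest of the signal is arbitrary and
may be strongly correlated across repetitions given the answer. The agent is
never asked about the test.

Our first result, Theorem~\ref{thm:frequent}, concerns a test that is right
with odds $R:1$ at every state. Over all finite priors and experiments that
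contain it, the largest error left by $k$ orders lies between
$\frac12R^{-k}$ and $2R^{-k}$. Each order is thus worth one \emph{correct}
verdict of the test, which is far more than one random verdict. For a test
with accuracy $51\%$, $133$ orders leave an error below $1\%$, whereas a
majority of independent verdicts needs about $13{,}500$ of them. With one
more order, the error bound is achieved by a rule that uses no knowledge of
the model.

Our main result, Theorem~\ref{thm:rare}, concerns rare evidence. Suppose a
flag appears with frequency $\delta$ under one answer and $\delta/R$ under
the other. For $R=\infty$ the flag is a hard exclusion, and one order
suffices whatever $\delta$ is. For fixed finite $R$ and $\delta\to0$, we show
that the worst-case error falls by a factor $R$ every
\[
(1+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)}
\]
orders, with matching upper and lower bounds. So $k$ orders can interpret
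evidence as rare as $k^{-\Theta(k)}$. The irrelevance of frequencies, which
is exact for hard evidence, comes close to holding for soft evidence.

Finally, these rates do not rely on exact probabilities or infinitely many
repetitions. By Theorem~\ref{thm:dialogue}, copies of the agent that keep
their signals and repeatedly announce rounded log odds approach both
exponents. The number of copies needed is within a constant factor of the
number that an observer who could read the signals would need in the worst
case.

\subsection{Related Literature}

\paragraph{Higher-Order Beliefs and Crowd Wisdom.}
The distribution of first-order beliefs need not identify the truth
\citep{Prelec2017,Arieli2020}. \citet{Prelec2017} introduced predictions of
others' reports as a remedy. \citet{Chen2026} recover the state from beliefs
and expectations of the average belief under a rank condition. Their agents
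report on the complete state, and their procedure solves a linear system with
one equation per state. We keep the question coarse, impose no rank
condition, and obtain bounds that are uniform in the state space.

\paragraph{Agreement and Aggregation.}
Bayesian dialogues reach agreement \citep{GP1982}, and approximate agreement
comes quickly \citep{Aaronson2005}. Agreement implies accuracy when signals
are substitutes \citep{Kong2023,Frongillo2023}, which ours need not be.
Separation conditions for eventual aggregation under every prior are due to
\citet{DeMarzo1998}, \citet{Feigenbaum2005}, and \citet{Ostrovsky2012}. A
hidden test is a condition of this kind, and our contribution is the rate.
\citet{Feigenbaum2005} bound the number of rounds by the number of private
bits. The closest dimension-free results are those of \citet{Collina2025},
who use a weak-learning condition, and \citet{Kearns2025}. They cover
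non-Bayesian learners and give excess errors that decay polynomially in the
number of rounds. We assume Bayesian agents and obtain sharp exponential
rates.

\paragraph{Testing, Boosting, and Contagion.}
Adaptive testing between convex sets \citep{Brandao2014} and boosting
\citep{Freund1997} gain about one independent verdict per step. For a test
with accuracy $\frac12+\gamma$ this is an exponent of order $\gamma^2$, and
for a rare flag it is of order $\delta$. The exponents here are of order
$\gamma$ and $\log\log(1/\delta)/\log(1/\delta)$. The first gain resembles
acceleration in convex optimization \citep{Sherman2017}, although our proofs
use Hellinger affinities. The lower bound in Theorem~\ref{thm:frequent}
adapts the electronic mail game of \citet{Rubinstein1989}. Related geometric
chains appear in \citet{Kajii1997} and \citet{Lipman2003}.

\section{Model}\label{sec:model}

We use the model of \citet{SmolinWilder2026} with a binary question. A
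\emph{model} consists of a finite state space $\Omega$, a full-support prior
$\mu_0$, an answer $Y:\Omega\to\{0,1\}$, and a finite experiment
$\pi:\Omega\to\Delta(S)$. Each repetition of a prompt draws an independent
signal from $\pi(\cdot\mid\omega)$ at the one true state $\omega$. We write
$\Pr$ for probability under $\mu_0$ and $\pi$. Logarithms are natural.

Let $\tau_0$ be constant, and define recursively
\begin{align*}
\nu_{k+1}(s)&:=\text{the posterior distribution of }(Y(\omega),\tau_k(\omega))
\text{ given }s,\\
\tau_{k+1}(\omega)&:=\text{the distribution of }\nu_{k+1}(s)
\text{ when }s\sim\pi(\cdot\mid\omega).
\end{align*}
Thus $\nu_1$ is the ordinary report and $\tau_1$ is the report distribution
studied by Smolin and Wilder. By induction, $\nu_{k+1}$ determines $\nu_k$
and $\tau_{k+1}$ determines $\tau_k$, through maps that do not depend on the
model. The \emph{order-$k$ prompt} asks for $\nu_k$. Until
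Section~\ref{sec:dialogue}, the observer repeats it indefinitely and sees
$\tau_k(\omega)$.

\begin{assumption}[Self-Prediction]\label{ass:self}
The agent reports the requested posterior, computed from the true prior and
experiment, also when the request concerns its own repetitions.
\end{assumption}

A \emph{test} is a pair $F=(F_0,F_1)$ of distributions on a finite set of
verdicts. A model \emph{contains} $F$ if some garbling $G$ of the signal
produces a verdict $V$ with
\[
\sum_s\pi(s\mid\omega)G(v\mid s)=F_{Y(\omega)}(v)
\qquad\text{for all }\omega,v.
\]
In other words, the agent Blackwell dominates an agent who only runs the
test. The \emph{error at order $k$} and its worst case are
\[
e_k:=\sum_\tau\min_{y}\Pr(Y=y,\ \tau_k=\tau),
\qquad
e_k^*(F):=\sup\{e_k:\text{the model contains }F\}.
\]

\begin{remark}[Decoding]\label{rem:decode}
No rule based on $\tau_k$ has error below $e_k$, even if it knows the model.
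An observer who knows nothing about the model can match $e_k$ with the
order-$(k+1)$ prompt. The observer reads off $\tau_k(\omega)$ and treats each
report $\nu$ as a \emph{ballot} for the $y$ that maximizes
$\nu(y,\tau_k(\omega))$. A random ballot is the Bayes decision given
$(s,\tau_k)$, so it errs with probability at most $e_k$. By Markov's
inequality, the majority of all ballots is wrong on states of total prior
mass at most $2e_k$.
\end{remark}

\begin{remark}[One Prompt]
All lower orders inside the order-$k$ prompt refer to the experiment induced
by that same prompt. Sections~\ref{sec:frequent} and~\ref{sec:rare} therefore
assume no relation between the experiments of different prompts. They require
only that this one experiment contain the test.
\end{remark}

\section{Recovering Frequent Evidence}\label{sec:frequent}

We begin with a test that always offers an answer. For $R>1$, let $F^R$ be
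the binary test with $V=Y$ with probability $\alpha=R/(1+R)$ under either
answer.

\begin{theorem}[Frequent Evidence]\label{thm:frequent}
For every $R>1$ and $k\ge0$,
\[
\tfrac12R^{-k}\le e_k^*(F^R)\le2R^{-k}.
\]
The upper bound also holds in every model in which some garbling of the
signal satisfies $\Pr(V=Y\mid\omega)\ge R/(1+R)$ at all states.
\end{theorem}
\begin{proof}See Appendix~\ref{app:frequent}.\end{proof}

The proof plays two independence relations against each other. Among states
with the same $\tau_k$, the order-$k$ report says nothing about the answer,
so the verdict keeps its accuracy on average after conditioning on that
report. Among signals with the same order-$(k+1)$ report, the verdict says
nothing more about the answer, because the agent has already used it. The
next order must therefore absorb the whole correlation between verdict and
answer. We track a potential on the $2\times2$ tables of $(Y,V)$ that
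contracts by a factor $R$ each time this happens.

Although the error is averaged over the prior, Remark~\ref{rem:decode} turns
the theorem into a guarantee at a fixed state.

\begin{corollary}[Fixed State]
If the model contains $F^R$, the majority of ballots from the order-$(k+1)$
prompt is correct at every state with $\mu_0(\omega)>4R^{-k}$. Under a
uniform prior on $N$ states, it is correct everywhere once
$k>\log(4N)/\log R$.
\end{corollary}

The rationalizations of Smolin and Wilder make the true state very unlikely
under the prior. When a hidden test is present, this device delays the
observer only by a number of orders logarithmic in $1/\mu_0(\omega)$. The
theorem also classifies all tests.

\begin{corollary}[Hard and Soft Evidence]\label{cor:hard}
Let $F_0\ne F_1$. If their supports differ, then $e_1^*(F)=0$. Otherwise
there are $R_1,R_2>1$ with $\frac12R_2^{-k}\le e_k^*(F)\le2R_1^{-k}$ for all
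$k$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\begin{remark}[Necessity of a Test]
Consider the convex hulls of $\{\pi(\cdot\mid\omega):Y(\omega)=y\}$ for
$y=0,1$. If they are disjoint, a separating hyperplane gives a verdict with
accuracy above $\frac12$ at every state, and Theorem~\ref{thm:frequent}
applies. If they meet, a common point gives a prior on a subset of $\Omega$
under which $\nu_1\equiv(\frac12,\frac12)$. Every $\tau_k$ is then constant.
So a verdict that beats chance at every state is exactly what a guarantee for
all priors, on all subsets of states, requires.
\end{remark}

\begin{example}\label{ex:run}
Let the states be $(y,d)$, with answer $y$ and depth $d\in\{0,1,2\}$. For
each $y$, the three depths have prior masses $1/3$, $1/9$, and $1/18$. For
$d<2$, state $(y,d)$ sends the signal $(y,d)$ with probability $3/4$ and
$(1-y,d+1)$ otherwise. State $(y,2)$ sends $(y,2)$ with probability $1/2$ and
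each of $(0,3)$ and $(1,3)$ with probability $1/4$. The first coordinate of
the signal is a hidden test with $R=3$. Nevertheless, at depths $1$ and $2$
every ordinary report equals $1/2$. At depth $1$, the second-order report
usually says that if the answer were $1-y$, most repetitions would be certain
of it. None is, and this reveals $y$. The errors are $e_1=1/6$, $e_2=1/18$,
and $e_3=0$.
\end{example}

\section{Recovering Rare Evidence}\label{sec:rare}

Useful evidence may turn up in only a tiny fraction of reasoning attempts.
Let $F^{R,\delta}$ be the binary test that raises a flag, $V=1$, with
probability $\delta$ if $Y=1$ and $\delta/R$ if $Y=0$. The best symmetric
verdict that can be made from this flag has accuracy
$\frac12+\Theta(\delta)$, so Theorem~\ref{thm:frequent} guarantees success
only after about $1/\delta$ orders. The true scale is
\[
K(\delta):=\frac{\log(1/\delta)}{\log\log(1/\delta)}.
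\]

\begin{theorem}[Rare Evidence]\label{thm:rare}
For every $R>1$ and $\eta\in(0,1)$ there are $C,\delta_0>0$ such that, for
all $\delta\in(0,\delta_0)$ and all $k\ge0$,
\[
\tfrac12R^{-(1+\eta)k/K(\delta)}\le e_k^*(F^{R,\delta})
\le C\,R^{-(1-\eta)k/K(\delta)}.
\]
\end{theorem}
\begin{proof}See Appendices~\ref{app:rareupper} and~\ref{app:rarelower}.\end{proof}

To see where the rate comes from, suppose that an order reveals little to the
observer. Then in each group of signals with the same lower-order reports,
only a small fraction, about $1/K$, can favor $Y=1$ appreciably. This holds
however small the group is, because the observer sees its frequencies. Yet
flagged signals are $R$ times more common when $Y=1$, so a share of about
$1-1/R$ of them must lie in these small minorities. A signal that falls into
such a minority $K$ times belongs to a set of probability about
$K^{-K}\approx\delta$, and the flagged signals do not fit into a smaller set.
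Each flagged signal therefore has a budget of about $K$ such events. The
budget can be met only if the unresolved states lose a factor $R$ of their
mass every $K$ orders. The lower bound is a model that spends the budget at
this rate.

\begin{remark}[Intelligence Order]
The guarantees available from the outside can rank tests in the opposite way
from classical statistics. Compare $F^{2,\delta}$ with $F^{1+\delta^{1/4}}$
for small $\delta$. Their Chernoff informations are of order $\delta$ and
$\delta^{1/2}$, so the second is much better per sample. Their exponents per
order are of order $1/K(\delta)$ and $\delta^{1/4}$, so the first is much
better per order.
\end{remark}

\begin{examplectd}[ctd.]
Replace the signal by a blank with a fixed probability close to one at every
state. The evidence is now rare, but every $e_k$ is unchanged, since the
other signals keep their posteriors and relative frequencies. Rarity alone
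costs no orders. The delay in Theorem~\ref{thm:rare} arises when flagged
signals are mixed with unflagged signals that give the same reports.
\end{examplectd}

\section{Recovering Evidence by Dialogue}\label{sec:dialogue}

Exact report distributions can distinguish states through arbitrarily small
differences, and high-order reports can be long. We now show that the upper
bounds depend on neither feature.

An \emph{$\varepsilon$-dialogue} uses $n$ copies of the agent. Copy $i$ draws
one signal $s_i$, keeps it, and draws no other. Let $h_j$ be the transcript
of the first $j$ rounds. In round $j+1$, each copy publicly announces
\[
\left\lfloor\frac1\varepsilon
\log\frac{\Pr(Y=1\mid s_i,h_j)}{\Pr(Y=0\mid s_i,h_j)}\right\rfloor
\in\mathbb Z\cup\{\pm\infty\}.
\]
After $k$ rounds, the observer adopts the answer that the first copy then
considers more likely.

\begin{theorem}[Finite Dialogue]\label{thm:dialogue}
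For every $R>1$ and $\eta\in(0,1)$ there are $\varepsilon,c,C,\delta_0>0$
such that, for all $n$ and $k$, the $\varepsilon$-dialogue errs with
probability at most
\begin{align*}
&C\,R^{-(1-\eta)k}+Ce^{-cn}
&&\text{in every model that contains }F^R,\\
&C\,R^{-(1-\eta)k/K(\delta)}+Ce^{-cn\delta}
&&\text{in every model that contains }F^{R,\delta}\text{ with }\delta<\delta_0.
\end{align*}
In every model, and for all $n$ and $\varepsilon$, its error is at least
$e_{k+1}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:dialogue}.\end{proof}

By the last statement and Theorems~\ref{thm:frequent} and~\ref{thm:rare}, the
exponents in $k$ are optimal up to $\eta$. The terms in $n$ are unavoidable
up to the constants, since the signal might consist of the verdict alone.
For fixed $R$ and a fixed target error below $\frac12$, rare evidence thus
calls for $\Theta(1/\delta)$ copies but only $\Theta(K(\delta))$ rounds.
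Almost all of the work can be done in parallel.

\begin{examplectd}[ctd.]
Return to the model without blanks, at state $(1,1)$. All copies announce
even odds in the first round. A copy with signal $(1,1)$ knows that the state
is $(1,1)$ or $(0,0)$. At $(0,0)$, the other copies would all announce even
odds with probability $4^{-(n-1)}$. After one round of unanimous indifference,
this copy therefore holds odds $4^{n-1}:1$ for the truth.
\end{examplectd}

\section{Future Directions}

One direction is to find the exponent of $e_k^*(F)$ for every test. We have
determined it for symmetric binary tests and, asymptotically, for rare flags.
For other tests we have only the bounds that follow by garbling. The exponent
is monotone in the Blackwell order, and Theorem~\ref{thm:rare} shows that it
behaves very differently from Chernoff information.

A second direction is to weaken Assumption~\ref{ass:self}, which is demanding
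for current language models \citep{Blandfort2026}. Our proofs tolerate a
small uniform error in log odds. They do not cover an agent with a
substantially wrong model of its own repetitions.

A third direction is empirical. On questions with known answers, one could
measure how accuracy changes with the number of copies and the number of
rounds. Theorem~\ref{thm:dialogue} says how much a Bayesian agent must gain
when its reasoning contains a hidden test, and so gives a benchmark for such
measurements.

\appendix
\section{Proofs}

\subsection{Ladders}\label{app:ladder}

All upper bounds use the same structure. An \emph{$\varepsilon$-ladder}
consists of binary variables $Y,V$, public histories $h_0,h_1,\dots$, and
private histories $t_0,t_1,\dots$ on a finite probability space. Here $h_0$
is constant, $h_{j+1}$ determines $h_j$, and $t_{j+1}$ determines $t_j$. For
an event, which we call a cell, let $m_{yv}$ be the probability of its
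intersection with $\{Y=y,V=v\}$. We require, for all $j$:
\begin{itemize}
\item[(L1)] Given $h_j$, the variable $t_j$ is independent of $(Y,h_{j+1})$.
\item[(L2)] On every cell of $(h_j,t_{j+1})$,
$\ m_{11}m_{00}\le e^\varepsilon m_{10}m_{01}$.
\end{itemize}

For any garbling $V$ of the signal, the hierarchy is a $0$-ladder with
$h_j=\tau_j(\omega)$, $t_j=\nu_j(s)$, and $t_0$ constant. Indeed, the
distribution of $t_j$ given $\omega$ is $h_j$, and $(Y,h_{j+1})$ is a
function of $\omega$. This gives (L1). On the cell $h_j=\tau$, $t_{j+1}=\nu$,
\[
m_{yv}=\nu(y,\tau)\sum_{s:\,\nu_{j+1}(s)=\nu}\Pr(s)G(v\mid s),
\]
which is a product of a function of $y$ and a function of $v$. This gives
(L2).

\subsection{Proof of Theorem~\ref{thm:frequent}}\label{app:frequent}

\begin{lemma}[Contraction]\label{lem:frequent}
Fix an $\varepsilon$-ladder and $\alpha\in(\frac12,1)$, and let
$R=\alpha/(1-\alpha)$. Call $h_k$ regular if $\Pr(Y=y,h_j)>0$ and
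$\Pr(V=y\mid Y=y,h_j)\ge\alpha$ for all $j\le k$ and both $y$. Let
\[
Z_k:=\sum_{h_k\text{ regular}}\sqrt{\Pr(Y=0,h_k)\Pr(Y=1,h_k)}.
\]
Then $Z_k\le(e^{\varepsilon/2}/R)^k/(2\alpha-1)$. If $\varepsilon=0$, then
also $Z_k\le2R^{-k}$.
\end{lemma}

\begin{proof}
Summing over the cells of $(h_j,t_j)$ with $h_j$ regular, define
\[
U_j:=\sum\sqrt{m_{11}m_{00}},
\qquad
W_j:=\sum\min\{\sqrt{m_{11}m_{00}},\sqrt{m_{10}m_{01}}\}.
\]
Both summands are concave and homogeneous of degree one in the table $m$, so
splitting a cell cannot increase their sums. The partition by
$(h_{j+1},t_{j+1})$ refines the one by $(h_j,t_{j+1})$, which refines the one
by $(h_j,t_j)$. Applying (L2) on the middle partition gives
\begin{equation}\label{eq:refine}
U_{j+1}\le e^{\varepsilon/2}W_j.
\end{equation}

Now fix a cell of $(h_j,t_j)$ with $h_j$ regular. Let $a$ and $b$ be the
conditional probabilities of $V=Y$ in this cell given $Y=1$ and $Y=0$. Put
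$x=\sqrt{ab}$ and $x'=\sqrt{(1-a)(1-b)}$. Then $x+x'\le1$ and
$x^2-x'^2=a+b-1$. Hence
\[
x-\min\{x,x'\}\ge a+b-1,
\qquad
\min\{x,x'\}\le1-\frac{a+b}2.
\]
By (L1), the cell contributes $x$ to $U_j$ and $\min\{x,x'\}$ to $W_j$, each
multiplied by $\Pr(t_j\mid h_j)\sqrt{\Pr(Y=0,h_j)\Pr(Y=1,h_j)}$. Again by
(L1), the averages of $a$ and $b$ under $\Pr(t_j\mid h_j)$ are at least
$\alpha$. Therefore
\begin{equation}\label{eq:gap}
U_j-W_j\ge(2\alpha-1)Z_j,
\qquad
W_j\le(1-\alpha)Z_j,
\end{equation}
and so $U_j\ge RW_j$. With \eqref{eq:refine} and $U_0\le Z_0\le\frac12$, this
gives $(2\alpha-1)Z_k\le U_k\le(e^{\varepsilon/2}/R)^k$.

Let $\varepsilon=0$. Then $W_j\le\frac12(1-\alpha)R^{-j}$ and
$(2\alpha-1)Z_j\le W_{j-1}-W_j$. The sequence $Z_j$ is nonincreasing, so
summing over its last $i\le k$ terms gives
\[
Z_k\le\frac{W_{k-i}}{(2\alpha-1)i}\le\frac{R^i}{2i(R-1)}\,R^{-k}.
\]
Take $i=\lceil1/(R-1)\rceil$. If $R\ge2$, then $i=1$ and the last fraction is
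at most $1$. If $R<2$, then $z=i(R-1)\in[1,2)$ and the fraction is at most
$e^z/(2z)<2$. Finally, if $k<i$, then $R^k<e$ and $Z_k\le\frac12<2R^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frequent}]
\emph{Upper bound.} In the hierarchy, $h_j$ is a function of the state. Every
$h_k$ that leaves both answers possible is therefore regular, and
$e_k\le Z_k\le2R^{-k}$.

\emph{Lower bound.} Take states $(y,d)$ with answer $y$ and depth
$0\le d\le k$. The prior mass is $\frac12(1-1/R)R^{-d}$ for $d<k$ and
$\frac12R^{-k}$ for $d=k$. For $d<k$, state $(y,d)$ sends the signal $(y,d)$
with probability $\alpha$ and $(1-y,d+1)$ otherwise. State $(y,k)$ sends
$(y,k)$ with probability $2\alpha-1$ and each of $(0,k+1)$ and $(1,k+1)$ with
probability $1-\alpha$. The first coordinate of the signal is the test $F^R$.

A signal of depth $d\ge1$ comes from exactly two states. They have opposite
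answers, depth at least $d-1$, and equal joint probability with that signal.
We claim that $\tau_j$ is constant on depths at least $j$, for each $j\le k$.
This holds for $j=0$. If it holds for $j<k$, all signals of depth at least
$j+1$ have the same $\nu_{j+1}$. States of depth at least $j+1$ send no other
signals, so the claim holds for $j+1$. Thus $(0,k)$ and $(1,k)$ share
$\tau_k$, and $e_k\ge\frac12R^{-k}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hard}}\label{app:hard}

\begin{proof}
Suppose the supports differ, say $F_0(v)=0<F_1(v)$. Every state with $Y=1$
sometimes sends a signal with $G(v\mid s)>0$. Such a signal is impossible
when $Y=0$, so its report is certain that $Y=1$. No state with $Y=0$ produces
this report. Hence $\tau_1$ determines $Y$.

Otherwise, choose $R_2$ so that all likelihood ratios lie in $[1/R_2,R_2]$.
The kernel $G(v\mid y)=(R_2F_y(v)-F_{1-y}(v))/(R_2-1)$ garbles $F^{R_2}$ into
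$F$. Next, choose an event with probability $p$ under one answer and $q<p$
under the other. Passing to its complement and exchanging the answers if
necessary, assume $p+q\ge1$. Announce the favored answer with probability
$1/(p+q)$ on the event, and the other answer in all other cases. This garbles
$F$ into $F^{R_1}$ with $R_1=p/q$. Apply Theorem~\ref{thm:frequent} to both.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rare}: Upper Bound}\label{app:rareupper}

\begin{lemma}[Budget]\label{lem:rare}
For every $R>1$ and $\eta\in(0,1)$ there are $\zeta,C,\delta_0>0$ with the
following property. Fix $\delta<\delta_0$, an $\varepsilon$-ladder with
$\varepsilon\le\zeta$, and an event $A\subseteq\{V=1\}$ such that
$\Pr(A\mid Y=1,h_j)\le\delta$ at all histories. Call $h_k$ regular if, for
all $j\le k$, both answers are possible given $h_j$ and
\[
\Pr(A\mid Y=1,h_j)\ge(1-\zeta)\delta,
\qquad
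\Pr(V=1\mid Y=0,h_j)\le(1/R+\zeta)\delta.
\]
Then $\sum_{h_k\text{ regular}}\min_y\Pr(Y=y,h_k)\le CR^{-(1-\eta)k/K(\delta)}$.
\end{lemma}

The upper bound in Theorem~\ref{thm:rare} follows by taking the hierarchy and
$A=\{V=1\}$, since every history that leaves both answers possible is then
regular.

\begin{proof}
Define $R_1$ and $R_2$ by
\[
1/R_1=\zeta+(1+\zeta)e^\zeta(1/R+\zeta),
\qquad R_2=R_1^{1-\zeta}.
\]
Fix $\zeta\in(0,\frac14)$ so small that $R_1>1$ and
$R_2^{(1-2\zeta)/(1+3\zeta)}\ge R^{1-\eta}$. Put
\[
\ell=\log(1/\delta),\qquad \kappa=\ell^{\zeta-1},\qquad
H=\lceil(1+2\zeta)K(\delta)\rceil.
\]
We study a block of $MH$ consecutive rounds that starts from a regular
history, where round $j$ leads from $h_j$ to $h_{j+1}$. The integer $M\ge2$
is chosen below. Asymptotic notation refers to $\delta\to0$ with $R,\zeta,M$
fixed, uniformly over ladders and starting histories. Let $P$ and $Q$ denote
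probability conditional on the starting history and on $Y=1$ and $Y=0$,
respectively.

A round with $h_j$ regular is \emph{quiet} if
\[
\sum_{h_{j+1}}\sqrt{P(h_{j+1}\mid h_j)Q(h_{j+1}\mid h_j)}\ge1-\kappa,
\]
and \emph{loud} otherwise. This is determined by $h_j$. A round is a
\emph{hit} if it is quiet and the realized $t_{j+1}$ satisfies
\[
P(t_{j+1}\mid h_j,t_j)>(1+\zeta)\,Q(t_{j+1}\mid h_j,t_j).
\]

\emph{Step 1: many hits are rarer than the flag.} By (L1) at $j$ and $j+1$,
\[
P(t_{j+1}\mid h_j,t_j)
=\sum_{h_{j+1}}P(h_{j+1}\mid h_j)\Pr(t_{j+1}\mid h_{j+1},t_j),
\]
and the same kernel gives the corresponding law under $Q$. A common kernel
cannot decrease the affinity $\sum\sqrt{pq}$. In a quiet round, the two
conditional laws $p,q$ of $t_{j+1}$ therefore satisfy
$\sum(\sqrt p-\sqrt q)^2\le2\kappa$. At a hit,
$(\sqrt p-\sqrt q)^2\ge(1-(1+\zeta)^{-1/2})^2p$. Hence
$P(\text{hit}\mid h_j,t_j)\le c_1\kappa$, with $c_1$ depending only on
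$\zeta$. Earlier hits are determined by $(h_j,t_j)$, so a union bound over
sets of $H$ rounds gives
\begin{equation}\label{eq:budget}
P(\text{more than $H$ hits in the block})\le2^{MH}(c_1\kappa)^H
\le e^{-(1+2\zeta)(1-\zeta)\ell+o(\ell)}=o(\delta).
\end{equation}

\emph{Step 2: flagged signals often hit.} Fix $h_j$ at which the round is
quiet. By (L1), $P(t_j\mid h_j)=Q(t_j\mid h_j)$. So on a cell of
$(h_j,t_{j+1})$ that has positive $P$-probability and is not a hit,
$P(t_{j+1}\mid h_j)\le(1+\zeta)Q(t_{j+1}\mid h_j)$. On this cell, (L2) implies
\[
\frac{m_{11}}{m_{10}+m_{11}}\le e^\zeta\frac{m_{01}}{m_{00}+m_{01}}.
\]
Multiplying and summing yields
$P(V=1,\text{ no hit}\mid h_j)\le(1+\zeta)e^\zeta Q(V=1\mid h_j)$. Since
$A\subseteq\{V=1\}$ and $h_j$ is regular,
\begin{equation}\label{eq:hit}
P(A,\text{ hit}\mid h_j)\ge(1-1/R_1)\delta.
\end{equation}

\emph{Step 3: many quiet rounds are unlikely.} Let $D$ be the number of quiet
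rounds in the block, and let $b=R_2^{1/H}$. Define
\[
\Sigma:=\sum_{i=1}^{MH}b^iP(D\ge i),
\qquad
X:=\ind_A\sum_{i=1}^Db^i\,\ind\{\text{the $i$th quiet round is a hit}\}.
\]
Whether round $j$ is the $i$th quiet round is determined by $h_j$. Thus
\eqref{eq:hit} gives $\EE_PX\ge(1-1/R_1)\delta\,\Sigma$. If there are at most
$H$ hits, then
\[
X\le\ind_A\sum_{i=D-H+1}^Db^i
=\ind_A\Bigl(1-\frac1{R_2}\Bigr)\Bigl(\sum_{i=1}^Db^i+\frac b{b-1}\Bigr).
\]
In all cases $X\le MHR_2^M$. The public history determines $D$, and $A$ has
$P$-probability at most $\delta$ given that history. With \eqref{eq:budget},
\[
\EE_PX\le(1-1/R_2)\delta\Bigl(\Sigma+\frac b{b-1}\Bigr)+o(\delta H).
\]
Since $R_2<R_1$ and $b/(b-1)\le1+H/\log R_2$, comparing the two bounds gives
$\Sigma\le c_2H$ for all small $\delta$. The constant $c_2$ depends on $R$
and $\zeta$ but not on $M$. Keeping only the terms of $\Sigma$ with
$(M-2)H<i\le(M-1)H$, we obtain
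\begin{equation}\label{eq:quiet}
P(D\ge(M-1)H)\le c_2R_2^{2-M}.
\end{equation}

\emph{Step 4: contraction over a block.} We bound
$\sum P(h)^{1-\zeta}Q(h)^\zeta$ over regular histories $h$ at the end of the
block. By H\"older's inequality and \eqref{eq:quiet}, those with $D\ge(M-1)H$
contribute at most $(c_2R_2^{2-M})^{1-\zeta}$. The others have at least $H$
loud rounds. By the definition of a loud round, the quantity
\[
\sum_h\sqrt{P(h)Q(h)}\,(1-\kappa)^{-(\text{number of loud rounds of the block in }h)}
\]
does not increase from one round to the next, and it starts at $1$. These
histories therefore have total affinity at most $(1-\kappa)^H$. Writing
$P^{1-\zeta}Q^\zeta=P^{1-2\zeta}(\sqrt{PQ})^{2\zeta}$ and using H\"older's
inequality again, they contribute at most $(1-\kappa)^{2\zeta H}$. This is
$o(1)$, because $\kappa H\ge\ell^\zeta/\log\ell$. Choose first $M$ large and
then $\delta_0$ small, so that the two contributions total at most
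$R_2^{-(1-2\zeta)M}$ and $H\le(1+3\zeta)K(\delta)$.

These factors multiply over successive blocks, and an incomplete block
contributes a factor at most $1$. Since
$\min_y\Pr(Y=y,h_k)\le\Pr(h_k\mid Y=1)^{1-\zeta}\Pr(h_k\mid Y=0)^\zeta$, the
sum in the lemma is at most
\[
R_2^{-(1-2\zeta)M\lfloor k/(MH)\rfloor}\le R_2^M\,R^{-(1-\eta)k/K(\delta)}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rare}: Lower Bound}\label{app:rarelower}

\begin{proof}
Let $R'=R^{1+\eta/3}$ and $H=\lceil K(\delta)/(1+\eta/3)\rceil$, and define
$\rho$ by $(1-\rho)^{-H}=R'$. Let $L>2$ be a constant, chosen below as a
function of $R$ and $\eta$. Put
\[
\kappa=\frac{\rho}{L(L-1)},\qquad u=1-\rho-\kappa,\qquad\beta=u+L\kappa\le1.
\]
For small $\delta$, we have $u>0$.

\emph{Step 1: an auxiliary chain.} Let $(w_j)_{j\ge-H}$ be a Markov chain on
$\{\sN,\sX,\sD,\sO\}$ with $w_{-H}=\sN$. From $\sD$ and $\sO$ it moves to
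$\sO$. Its other transition probabilities are
\[
\begin{array}{c|cccc}
&\sN&\sX&\sD&\sO\\\hline
\sN&u&L\kappa&\rho/L&\rho(1-2/L)\\
\sX&u&\kappa&\rho/L&\rho(1-1/L)
\end{array}
\]
Write $\mathbb P$ and $\EE$ for the law of the chain. Let $z_j=L^{-r}$, where
$r$ counts the moves from $\sN$ to $\sX$ up to time $j$. Define weights
\[
(g_1(j),g_0(j)):=z_j\cdot
\begin{cases}
(1,1),&w_j=\sN,\\
(L,1),&w_j=\sX,\\
(0,1),&w_j=\sD,\\
(0,0),&w_j=\sO.
\end{cases}
\]
Both are nonincreasing in $j$ along every path. Let
$a_j=z_j\ind\{w_j\in\{\sN,\sX\}\}$. Given $w_{\le j}$, the expectation of
$z_{j+1}\ind\{w_{j+1}=w\}$ equals $ua_j$, $\kappa a_j$, and $(\rho/L)a_j$ for
$w=\sN,\sX,\sD$, respectively. Since $u+\kappa=1-\rho$ and
$\kappa+\rho/L=L\kappa$, it follows that
\begin{equation}\label{eq:chain}
\EE[g_y(d)\mid w_{\le j}]=\beta(1-\rho)^{d-j-1}a_j
\qquad\text{for }d>j\text{ and }y=0,1.
\end{equation}
Set $V=1$ if the chain moves directly to $\sO$ from a run of at least $H$
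consecutive $\sX$'s, and $V=0$ otherwise.

\emph{Step 2: the model.} The states are $(y,d)$, with answer $y$ and depth
$0\le d\le k$. The signal is $s=(w_{\le k},V)$. The joint probability of
state and signal is proportional to
\[
\mathbb P(s)\bigl(g_y(d)-g_y(d+1)\bigr)\quad\text{if }d<k,
\qquad
\mathbb P(s)\,g_y(k)\quad\text{if }d=k.
\]
By \eqref{eq:chain}, the states with answer $y$ and depth at least $d$ have
total mass $\frac12(1-\rho)^d$. In particular, the prior has full support.

We claim that $\tau_j$ is constant on depths at least $j$, for each $j\le k$.
This holds for $j=0$. Suppose it holds for $j<k$. Then $(Y,\tau_j)$ is a
function of $(y,\min\{d,j\})$, whose posterior depends only on the weights up
to time $j$. So $\nu_{j+1}$ is a function of $w_{\le j}$. By
\eqref{eq:chain}, at every state of depth greater than $j$ the law of
$w_{\le j}$ is proportional to $\mathbb P(w_{\le j})a_j$. This proves the
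claim for $j+1$. Consequently,
\[
e_k\ge\tfrac12(1-\rho)^k=\tfrac12(R')^{-k/H}\ge\tfrac12R^{-(1+\eta)k/K(\delta)}.
\]
It remains to show that the model contains $F^{R,\delta}$.

\emph{Step 3: the flag depends only on the answer.} Fix $j\ge0$. We have
$g_y(j)V=0$ unless $w_j\in\{\sN,\sX\}$. In that case, let
$i\in\{0,\dots,H\}$ be the length of the current run of $\sX$'s, truncated at
$H$. The conditional probability of $V=1$ given $w_{\le j}$ is a number
$\varphi_i$ that depends only on $i$. Reweight the chain by $a_j$. By Step 1,
the symbols $w_{-H+1},\dots,w_j$ are then independent, and each equals $\sX$
with probability $x=\kappa/(1-\rho)$. There are at least $H$ of them, so $i$
has the law $\lambda_i=(1-x)x^i$ for $i<H$ and $\lambda_H=x^H$. With
$\Phi=\sum_{i\ge1}\lambda_i\varphi_i$,
\[
\frac{\EE[g_y(j)V]}{\EE[g_y(j)]}
=\frac{1-\rho}\beta\bigl(\lambda_0\varphi_0+L^y\Phi\bigr)=:p_y.
\]
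This does not depend on $j$. Hence $V=1$ has probability $p_y$ at every state
with answer $y$.

\emph{Step 4: the flag is strong and frequent enough.} For $i\ge1$, we have
$\varphi_i\ge\kappa^{H-i}\rho(1-1/L)$. Therefore
\[
\Phi\ge(1-x)(1-1/L)\kappa^H\rho\sum_{i=1}^H(1-\rho)^{-i}
=(1-x)(1-1/L)(R'-1)\kappa^H.
\]
At each step, the chain leaves $\{\sN,\sX\}$ with probability at least
$\rho(1-1/L)$. So the expected number of visits to $\sN$ is at most the
reciprocal of this number. A visit is followed at once by a run that raises
the flag with probability $L\kappa^H\rho(1-1/L)/(1-\kappa)$. Thus
$\varphi_0\le L\kappa^H/(1-\kappa)$, and
\[
\frac{\Phi}{\lambda_0\varphi_0}\ge\theta:=\frac{(1-\kappa)(1-1/L)(R'-1)}L,
\qquad
\frac{p_1}{p_0}\ge\frac{1+L\theta}{1+\theta}.
\]
The last expression tends to $R'>R$ as $L\to\infty$, uniformly in $\rho$. Fix
$L$ so that $p_1/p_0\ge R$.

Since $\log(1/\kappa)=\log H+O(1)$, the bound on $\Phi$ gives
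\[
\log(1/p_1)\le H\log H+O(H)\le\frac{1+o(1)}{1+\eta/3}\log(1/\delta).
\]
Hence $p_1\ge2\delta$ for all small $\delta$, independently of $k$. Let
$q=\delta(1-1/R)/(p_1-p_0)$, so that $q\le\delta/p_1\le\frac12$. Raise a new
flag with probability $qV+\delta-qp_1\in[0,1]$. Its frequency is $\delta$ if
$Y=1$ and $\delta/R$ if $Y=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dialogue}}\label{app:dialogue}

\begin{proof}
\emph{The dialogue is a ladder.} Garble the signals independently into
verdicts $V_1,\dots,V_n$, and let $f=\frac1n\sum_iV_i$. Given $Y=y$, the
verdicts are independent with law $F_y$. Let $I$ be an independent, uniformly
random copy. Set $V=V_I$, and let $t_j$ consist of $I$ and the first $j$
announcements of copy $I$. Given $h_j$, the variable $t_j$ is a function of
$I$, so (L1) holds.

On a cell of $(h_j,t_{j+1})$ with $I=i$,
\[
m_{yv}=\frac1n\sum_s\Pr(Y=y,h_j,s_i=s)\,G(v\mid s),
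\]
where the sum is over signals that lead to the given announcement $r$. If $r$
is finite, then
$e^{r\varepsilon}m_{0v}\le m_{1v}\le e^{(r+1)\varepsilon}m_{0v}$ for both
$v$. If $r$ is infinite, then $m_{11}m_{00}=0$. In both cases (L2) holds.
Moreover, $\Pr(V=1\mid Y,h_j)=\EE[f\mid Y,h_j]$.

\emph{Irregular histories.} The final answer is the Bayes decision given
$(s_1,h_k)$, so its error is at most $\sum_{h_k}\min_y\Pr(Y=y,h_k)$. In each
case below we give variables $X_0,X_1\ge0$ and a number $\xi>0$ with this
property: if one of the inequalities defining regularity fails at $h_j$, then
$\EE[X_y\mid Y=y,h_j]\ge\xi$ for some $y$. Group the irregular histories by
their first failure $h_j$. A group contributes nothing if $h_j$ excludes an
answer. Otherwise it contributes at most
\[
\Pr(Y=y,h_j)\le\EE[X_y\ind\{Y=y,h_j\}]/\xi.
\]
The groups are disjoint, so irregular histories contribute at most
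$\sum_y\EE[X_y\mid Y=y]/\xi$ in total.

\emph{Frequent evidence.} Let $\alpha=R/(1+R)$ and $\alpha'=\alpha-2\xi$.
Choose $\xi$ and $\varepsilon$ so small that
$e^{\varepsilon/2}(1-\alpha')/\alpha'\le R^{-(1-\eta)}$.
Lemma~\ref{lem:frequent} with $\alpha'$ bounds the contribution of regular
histories. For the others, take $X_1=(\alpha-\xi-f)_+$ and
$X_0=(f-1+\alpha-\xi)_+$. Hoeffding's inequality gives
$\EE[X_y\mid Y=y]\le e^{-2n\xi^2}$.

\emph{Rare evidence.} Take $\zeta$ from Lemma~\ref{lem:rare}, reduce
$\varepsilon$ to at most $\zeta$, and let $\xi=\zeta/2$. Let $A$ be the event
that $V=1$ and that a further coin, with success probability
$\min\{1,\delta/f\}$, succeeds. Then
\[
\Pr(A\mid Y=1,h_j)=\EE[\min\{f,\delta\}\mid Y=1,h_j]\le\delta,
\]
so Lemma~\ref{lem:rare} bounds the contribution of regular histories. For the
others, take $X_1=(1-\xi-f/\delta)_+$ and $X_0=(f/\delta-1/R-\xi)_+$. Under
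either answer, Bernstein's inequality shows that $f$ differs from its mean by
at least $x\delta$ with probability at most $2e^{-n\delta x^2/(2+x)}$.
Integrating over $x\ge\xi$ gives $\EE[X_y\mid Y=y]\le Ce^{-cn\delta}$ when
$n\delta\ge1$. When $n\delta<1$, the asserted bound is trivial for $C\ge e^c$.

\emph{Lower bound.} We show by induction that $h_j$ is a function of
$\nu_j(s_1),\dots,\nu_j(s_n)$. This is clear for $j=1$. Suppose it holds for
$j$. Given $\omega$ and $s_i$, the other copies' order-$j$ reports are
independent with law $\tau_j(\omega)$. So $\Pr(Y=y,h_j\mid s_i)$ depends on
$s_i$ only through $\nu_{j+1}(s_i)$, which proves the claim for $j+1$. It
follows that $h_{k+1}$ is independent of $Y$ given $\tau_{k+1}$. The sign of
the first copy's announcement in round $k+1$ gives a Bayes decision for
$(s_1,h_k)$ and is a function of $h_{k+1}$. The error is therefore at least
$e_{k+1}$.
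\end{proof}

\end{document}
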